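# Link or denoise: the minimax risk for the latent design in shuffled errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffled errors-in-variables model, an $n\times p$ latent design is observed twice with noise, and the second copy is linearly transformed and has its rows permuted. We determine the sharp asymptotic minimax risk for estimating an arbitrary design. We assume Gaussian noise of known covariance, a transformation with singular values bounded away from zero and infinity, and $p=o(n/\log n)$. For unit noise and an orthogonal transformation, the risk per entry is $\max\{1/2,\sqrt{1-n^{-2/p}}\}+o(1)$. In general it is given by a water-filling formula. It is attained without knowledge of the transformation, and in polynomial time when the transformation is known. For orthogonal transformations and $p$ proportional to $\log n$, the worst-case risk of shuffled total least squares is asymptotically at least the sum of the two terms in the maximum.

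## 1 Introduction

Two data sets that describe the same entities are often merged in order to learn about those entities more accurately. Examples include keypoints measured in two images, records held in two files, and vertex embeddings computed from two networks. Typically both sources are noisy, their coordinate systems differ, and the correspondence between their rows is missing. Wang and Sussman [1] formalized this situation as

$$
Y_1=X+E_1,\qquad Y_2=\Pi^*XR+E_2. \tag{1.1}
$$

Here $X\in\mathbb R^{n\times p}$ is a fixed latent design, $R\in\mathbb R^{p\times p}$ is a coefficient matrix, and $\Pi^*$ is a permutation matrix. All three are unknown. They estimated $\Pi^*$ by total least squares (TLS) and noted that $X$ can then be estimated from the aligned data.

This paper asks how much the merge can achieve. Suppose that the noise is standard Gaussian and $R$ is orthogonal. The first data set alone estimates $X$ with mean squared error $1$ per entry. If the rows were linked, averaging would give $1/2$. Without the links, the minimax risk lies between these values, and a rate of convergence cannot say whether the second data set is of any use.

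Recovery thresholds for $\Pi^*$ do not settle the question either. A fixed design may contain repeated rows, clusters and low-dimensional pieces, so there are designs in every dimension for which $\Pi^*$ cannot be recovered. However, a row is hard to link only if many other rows resemble it, and those rows carry information about its value. We find the exact exchange rate between these two effects.

### 1.1 Contributions

We assume standard Gaussian noise, which can be arranged by whitening when the covariance is known. We also assume that the singular values of $R$ are bounded away from zero and infinity.

First, we determine the minimax risk up to $o(1)$ for $p=o(n/\log n)$. For orthogonal $R$ it is

$$
\max\Big\{\tfrac12,\ \sqrt{1-n^{-2/p}}\Big\}+o(1). \tag{1.2}
$$

In the worst case, the second data set is therefore useless when $p=o(\log n)$. It is as good as a linked one once $p\ge 2\log n/\log(4/3)\approx 6.95\log n$. Gaussian designs are least favourable, and ignorance of $R$ costs nothing asymptotically.

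Second, we prove a dichotomy for each individual row. Given $R$, a polynomial-time algorithm either places the row's partner on a short list or denoises the row without its partner. The other rows may be arbitrary, provided that they are independent of the noise in this pair.

Third, for orthogonal $R$ and $p$ proportional to $\log n$, we show that the TLS fit has worst-case risk at least $\frac12+\sqrt{1-n^{-2/p}}-o(1)$. Below the critical dimension, this is worse than discarding $Y_2$.

### 1.2 Organization

Section 2 reviews related work and Section 3 states the assumptions and the loss. Section 4 contains the results, Section 5 the algorithm, and Section 6 a discussion. Appendices A–C prove the three theorems, using lemmas collected in Appendix D.

## 2 Background and Related Work

We write $\mathcal P_n$ for the permutation matrices and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values. The Frobenius and nuclear norms are $\|A\|_F$ and $\|A\|_*$. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|_F^2$. Constants $C$ depend only on the number $K$ in Assumption 2.

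### 2.1 Total least squares and errors-in-variables

With linked rows, TLS replaces the concatenated data by their best rank-$p$ approximation [2]. The shuffled version in [1] uses

$$
\hat\Pi\in\arg\min_{\Pi\in\mathcal P_n}\ \sum_{i=p+1}^{2p}\sigma_i^2([Y_2\mid\Pi Y_1]).
$$

We break ties uniformly at random. We define $\hat X_{\rm TLS}$ by writing the best rank-$p$ approximation of $[Y_2\mid\hat\Pi Y_1]$ as $[\hat Y_2\mid\hat\Pi\hat X_{\rm TLS}]$. The result of [1] is an upper bound on a Procrustes loss of $\hat\Pi$ for designs with condition number one.

### 2.2 Latent permutation estimation

For fixed designs, Collier and Dalalyan [3] found the minimax separation between rows needed for exact matching. Galstyan et al. [4] study exact matching under an unknown scalar affine map. Minimax denoising rates have been studied for shuffled regression with an observed design [5] and for seriation [6]. When $p\gg\log n$, the entropy $\log n!$ is negligible compared with $np$, and union bounds of the kind used in [5] indicate that shuffling should be free. Our main concern is $p\asymp\log n$, where the two quantities are comparable.

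Sharp matching thresholds are known for Gaussian designs [7–9]. Almost exact recovery becomes possible when the mutual information of a true pair exceeds $\log n$. Wee et al. [10] prove, for $p\gg\log n$, that below this level even Euclidean estimation of the matched cloud fails. Wang and Hu treat general Gaussian laws, known [11] or unknown [12]. Unknown rotations are also studied in [13, 14].

Our lower bound is a variant of these impossibility results. It uses the I-MMSE identity [15], as in other all-or-nothing arguments [16, 17]. The main new result is the matching upper bound for all fixed designs.

### 2.3 Denoising and aggregation

That a Gaussian prior is asymptotically least favourable recalls Pinsker's theorem [18]. Here the reason is related to Stam's inequality [19], as explained in Section 4. Nonparametric empirical Bayes also borrows strength across rows, but regret bounds such as those of [20] contain factors $(\log n)^{cp}$ and are uninformative when $p\asymp\log n$.

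Our algorithm uses several known devices:

- exponential weights [21];
- splitting a Gaussian observation into independent parts [22];
- revealing an observation gradually along a Brownian path [23];
- the relation between likelihood and mismatched estimation error [24].

Its stopping argument resembles the pinning lemma [25].

## 3 Problem Setting and Evaluation Criteria

### 3.1 Assumptions

**Assumption 1** (Latent design). $X$ is an arbitrary deterministic $n\times p$ matrix, with $n\ge2$.

**Assumption 2** (Coefficient matrix). The singular values of $R$ lie in $[1/K,K]$ for a fixed $K\ge1$. We write $g_k=\sigma_k^2(R)$.

**Assumption 3** (Noise). The entries of $E_1$ and $E_2$ are independent standard Gaussian variables.

There is no condition on the size, rank or row separation of $X$. If the noise rows have a known covariance $\Sigma\succ0$, multiply both data sets by $\Sigma^{-1/2}$. The results then apply with $X\Sigma^{-1/2}$ and $\Sigma^{1/2}R\Sigma^{-1/2}$ in place of $X$ and $R$.

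### 3.2 Evaluation metric

The worst-case risk of a possibly randomized estimator is

$$
\mathcal R(\hat X;R)=\sup_{X\in\mathbb R^{n\times p},\ \Pi^*\in\mathcal P_n}\ \frac1{np}\,\mathbb E\|\hat X-X\|_F^2 .
$$

The target is $X$ in the row order of $Y_1$, which is identifiable even when $\Pi^*$ and $R$ are not.

Two benchmarks determine the minimax risk. The *linked risk* is the risk of generalized least squares when $\Pi^*$ and $R$ are known:

$$
\mathsf L(R)=\frac1p\sum_{k=1}^p\frac1{1+g_k}.
$$

For the second benchmark, consider a scalar $x\sim\mathcal N(0,s)$ observed as $x+z$ and $\sqrt g\,x+z'$, with independent standard Gaussian noise. The Bayes risk from the first observation is $m=s/(1+s)$. The mutual information between the two observations is

$$
\psi_g(m)=-\frac12\log\Big(1-m\,\frac{gs}{1+gs}\Big)=\frac12\log\frac{1-m+gm}{(1-m)(1+gm)}. \tag{3.1}
$$

The *unlinked risk* is the value of the water-filling problem

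$$
\mathsf U_n(R)=\max\Big\{\frac1p\sum_{k=1}^p m_k\ :\ m_k\in[0,1),\ \ \sum_{k=1}^p\psi_{g_k}(m_k)\le\log n\Big\}. \tag{3.2}
$$

It is the largest Bayes risk from $Y_1$ among product Gaussian designs whose true pairs share at most $\log n$ nats. Finally, put

$$
\mathsf M_n(R)=\max\{\mathsf L(R),\ \mathsf U_n(R)\}.
$$

## 4 Main Results

**Theorem 1** (Minimax risk). *Consider model (1.1) under Assumptions 1–3, with $n\to\infty$ and $p=o(n/\log n)$. The following hold uniformly in $R$.*

*(a) Every estimator, even one that knows $R$, satisfies $\mathcal R(\hat X;R)\ge\mathsf M_n(R)-o(1)$.*

*(b) There is an estimator that does not know $R$ and satisfies $\mathcal R(\hat X;R)\le\mathsf M_n(R)+o(1)$.*

Since $\psi_1(m)=-\frac12\log(1-m^2)$, orthogonal $R$ gives (1.2). More generally, if every $g_k$ equals $g$, then $\mathsf M_n(R)=\mathsf L(R)$ exactly when

$$
p\ \ge\ \frac{2\log n}{\log\frac{2+2g}{1+2g}}.
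$$

A more precise second data set thus needs more dimensions to deliver its full value. Exchanging the two data sets shows that the minimax risk for $\Pi^*XR$ is $\mathsf M_n(R^{-1})+o(1)$.

The following calculation motivates the formula. Let $R=I$, and let the rows be drawn from any law with finite variance and $\operatorname{mmse}(x\mid y_1)=pm$. Stam's inequality gives the entropy bound $h(y_2)\ge\frac p2\log\frac{2\pi e}{1-m}$. The maximum-entropy property of Gaussians gives $h(y_2\mid y_1)\le\frac p2\log(2\pi e(1+m))$. Hence

$$
I(y_1;y_2)\ge-\frac p2\log(1-m^2).
$$

So a law that is hard to denoise has informative pairs. For a fixed design, there is no such law available to the statistician. The next theorem provides a substitute.

**Theorem 2** (Link or denoise). *Let $x\in\mathbb R^p$, and let $R$ be known and satisfy Assumption 2. We observe $y=x+z$ and $v_1,\dots,v_n\in\mathbb R^p$, where $v_{j^*}=R^\top x+z'$ for an unknown index $j^*$. Assume that $z,z'$ are independent standard Gaussian vectors and that $(v_j)_{j\ne j^*}$ is independent of $(z,z')$, but otherwise arbitrary.*

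*For $p^{-1/7}\le\epsilon\le1$, the algorithm of Section 5 returns sets $\mathcal I\subset\{1,\dots,n\}$ and $\mathcal D\subset\mathbb R^p$, each of size at most $C\epsilon^{-8}$, and an estimate $\hat x$, with the following properties.*

*(a) With probability at least $1-C\epsilon$,*

$$
j^*\in\mathcal I\qquad\text{or}\qquad \min_{d\in\mathcal D}\frac1p\|d-x\|^2\le\mathsf U_n(R)+C\sqrt\epsilon .
$$

*(b) $\frac1p\mathbb E\|\hat x-x\|^2\le\mathsf M_n(R)+C\sqrt\epsilon$.*

*After data-independent preprocessing, the algorithm uses $O(np^4)$ real-arithmetic operations.*

Apply Theorem 2 to each row of $Y_1$ with $\epsilon=p^{-1/7}$, and use the lower bound (A.2) below. For known $R$ and all $n\ge2$ and $p\ge1$, this gives

$$
\mathsf M_n(R)-7p^{-1/4}\ \le\ \inf_{\hat X}\mathcal R(\hat X;R)\ \le\ \mathsf M_n(R)+Cp^{-1/14}.
$$

The upper bound is attained in $O(n^2p^4)$ operations. Because the guarantee concerns one row at a time, it also holds for every row that has a partner when the data sets overlap only partly or contain outliers.

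**Theorem 3** (Total least squares). *Under Assumptions 1 and 3, let $R$ be orthogonal, and let $n\to\infty$ with $(\log n)/p\to r\in(0,\infty)$. Put $\rho=\sqrt{1-e^{-2r}}$. Then*

$$
\liminf_{n\to\infty}\mathcal R(\hat X_{\rm TLS};R)\ \ge\ \tfrac12+\rho .
$$

The minimax risk in this regime tends to $\max\{\frac12,\rho\}$, so TLS is strictly suboptimal for every $r$. When $\rho>\frac12$, its risk exceeds that of $\hat X=Y_1$. The designs used in the proof are isotropic Gaussian, with bounded signal-to-noise ratio and condition number tending to one in probability.

## 5 Methods

The algorithm reveals $y$ gradually and maintains a running forecast of $x$. Each $v_j$ is rated by how much it improves the likelihood score of this forecast. If the forecast is poor, the true partner improves the score by more than $\log n$.

There are then two possibilities. Either the partner is among the highest-rated rows, or many other rows give as large an improvement. In the second case, a small random batch contains one of those rows and omits the partner. Exponential weighting over the batch costs about $\log n$ at most, so it yields a better forecast that is still independent of the partner's noise. This can happen only a bounded number of times.

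### 5.1 Reduction and calibration

Write $R=UG^{1/2}V^\top$ with $G=\operatorname{diag}(g_k)$. Replace $x,y,v_j$ by $U^\top x$, $U^\top y$, $G^{-1/2}V^\top v_j$. Then

$$
v_{j^*}=x+\zeta,\qquad \zeta\sim\mathcal N(0,G^{-1}).
$$

Let $c=1+2\epsilon$. Adding an independent Brownian bridge on $[0,c]$ to $ty/\sqrt c$ produces a Brownian motion with drift $x/\sqrt c$. Cut it into pieces of lengths $1,\epsilon,\epsilon$, and divide the $v_j$ by $\sqrt c$. We estimate $x/\sqrt c$ and multiply the result by $\sqrt c$.

This multiplies squared errors by $c$. It also replaces $G$ by $cG$, which increases neither $\mathsf L$ nor $\mathsf U_n$ by Lemma 1(a). We may therefore assume that we observe

$$
W_t=tx+B_t\quad(0\le t\le1),\qquad y^\circ,\ y^\dagger\sim\mathcal N(x,\epsilon^{-1}I),
$$

where $B$ is a standard Brownian motion and $B,y^\circ,y^\dagger,\zeta$ are independent.

Let $\mathcal B$ be the ball with centre $y^\circ$ and radius $\sqrt{2p/\epsilon}$. Its diameter $D$ satisfies $D^2=8p/\epsilon$. Set

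$$
\tau=1/\lceil D^4\rceil,\quad \mathcal T=\{0,\tau,\dots,1-\tau\},\quad T=\lceil2\epsilon^{-2}\rceil,\quad\theta=\epsilon/T,\quad q=\lceil\theta^{-2}\rceil .
$$

Sums over $t$ range over $\mathcal T$. Define

$$
\chi_g(u)=\frac{gu^2}{1+gu},\qquad m(t)=\frac m{1-(1-t)m},\qquad\tilde\psi_k(m)=\frac\tau2\sum_t\chi_{g_k}(m(t)).
$$

Both $\tilde\psi_k$ and its derivative

$$
\tilde\psi_k'(m)=\frac\tau2\sum_t\frac{\chi'_{g_k}(m(t))}{(1-(1-t)m)^2}
$$

increase continuously and strictly from $0$ to $\infty$ on $[0,1)$. Hence there are $\nu>0$ and $m_1,\dots,m_p\in(0,1)$ with

$$
\tilde\psi_k'(m_k)=\nu\ \text{ for all }k,\qquad\sum_k\tilde\psi_k(m_k)=\log n+3\epsilon p. \tag{5.1}
$$

Put $m_{tk}=m_k(t)$ and

$$
\alpha_{tk}=1-(1-t)m_k,\qquad\lambda_{tk}=\frac{g_km_{tk}}{1+g_km_{tk}},
$$

$$
w_{tk}=\chi_{g_k}'(m_{tk})=1-(1-\lambda_{tk})^2,\qquad\omega_{tk}=\frac{\tau w_{tk}}{2\nu\alpha_{tk}^2}.
$$

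Let $\Lambda_t=\operatorname{diag}(\lambda_{t1},\dots,\lambda_{tp})$. By (5.1), $\sum_t\omega_{tk}=1$ for each $k$.

### 5.2 The algorithm

A *forecast* is a sequence $a=(a_t)_{t\in\mathcal T}$ in $\mathcal B$ such that $a_t$ uses the path $W$ only up to time $t$. Its running and total scores are

$$
S_t(a)=\sum_{u\in\mathcal T,\ u<t}\Big(\langle a_u,W_{u+\tau}-W_u\rangle-\frac\tau2\|a_u\|^2\Big),\qquad S(a)=S_1(a).
$$

The forecast $a$ assisted by row $j$ is

$$
(a\oplus j)_t=\operatorname{Proj}_{\mathcal B}\big((I-\Lambda_t)a_t+\Lambda_tv_j\big).
$$

Start from $a^0_t\equiv y^\circ$. For $\ell=0,\dots,T-1$, perform three steps.

1. **Link.** Let $\mathcal I_\ell$ consist of the $\min\{q,n\}$ indices with the largest gains $\Gamma_\ell(j)=S(a^\ell\oplus j)-S(a^\ell)$, breaking ties by index.

2. **Denoise.** Define $d^\ell\in\mathbb R^p$ by
$$
d^\ell_k=\sum_t\omega_{tk}\big(\alpha_{tk}a^\ell_{tk}+m_k(W_1-W_t)_k\big).
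$$

3. **Update.** Draw a batch $J_\ell$ that contains each index independently with probability $\theta$. If it is empty, set $a^{\ell+1}=a^\ell$. Otherwise set
$$
a_t^{\ell+1}=\frac{\sum_{j\in J_\ell}e^{S_t(a^\ell\oplus j)}\,(a^\ell\oplus j)_t}{\sum_{j\in J_\ell}e^{S_t(a^\ell\oplus j)}} .
$$

Return $\mathcal I=\bigcup_\ell\mathcal I_\ell$ and $\mathcal D=\{d^0,\dots,d^{T-1}\}$. The estimate $\hat x$ is the point nearest to $y^\dagger$ in

$$
\mathcal C=\mathcal D\cup\{W_1\}\cup\{(I+G)^{-1}(W_1+Gv_j):j\in\mathcal I\}.
$$

These sets have size $O(Tq)=O(\epsilon^{-8})$. The number of operations is $O(Tnp/\tau)=O(np^3\epsilon^{-4})=O(np^4)$.

## 6 Discussion

Under our assumptions, the worst-case value of a shuffled data set is determined by two Gaussian designs. One is so spread out that linking is easy. The other lies just below the matching threshold. No fixed design is asymptotically harder than both. This connects the fixed-design model of [1] with Gaussian database alignment [7].

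The results have several limitations.

- The error term $p^{-1/14}$ decays slowly, and we make no claim about performance at practical sample sizes.
- For unknown $R$, our estimator searches $n^{O(p^2)}$ matrices. This is quasi-polynomial when $p\asymp\log n$, and we do not know whether polynomial time suffices.
- We assume that the noise covariance is known and that the two noise matrices are independent.
- Our loss concerns $X$. We do not determine the sharp constant for the Procrustes loss of a permutation estimator.

## References

[1] Q. Wang and D. Sussman. Shuffled total least squares. arXiv:2209.01066, 2022.

[2] G. Golub and C. Van Loan. An analysis of the total least squares problem. *SIAM J. Numer. Anal.* 17, 1980.

[3] O. Collier and A. Dalalyan. Minimax rates in permutation estimation for feature matching. *JMLR* 17, 2016.

[4] T. Galstyan, A. Karagulyan and A. Minasyan. Exact permutation recovery under unknown scalar affine transformation. arXiv:2607.08628, 2026.

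[5] A. Pananjady, M. Wainwright and T. Courtade. Denoising linear models with permuted data. arXiv:1704.07461, 2017.

[6] N. Flammarion, C. Mao and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli* 25, 2019.

[7] O. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.

[8] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022.

[9] H. Wang, Y. Wu, J. Xu and I. Yolou. Random graph matching in geometric models: the case of complete graphs. *COLT*, 2022.

[10] T. Wee, K. Yang, Z. Fan and C. Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.

[11] R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

[12] R. Wang and J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029, 2026.

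[13] M. Even, L. Ganassali, J. Maier and L. Massoulié. Aligning embeddings and geometric random graphs. arXiv:2405.14532, 2024.

[14] X. Niu, T. Schramm and J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.

[15] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[16] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[17] Y. Wu, J. Xu and S. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory* 68, 2022.

[18] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inform. Transm.* 16, 1980.

[19] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.

[20] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 2020.

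[21] V. Vovk. Aggregating strategies. *COLT*, 1990.

[22] A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Math.* 1738, 2000.

[23] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.

[24] S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56, 2010.

[25] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecomm.* 19, 2008.

## A Proof of Theorem 1

The lower bound uses two Gaussian priors. For the upper bound, we run the algorithm of Theorem 2 over a finite family of coefficient matrices and select among the results on held-out data.

### A.1 Lower bound

Since $R$ is known, we may rotate so that $R=G^{1/2}$. Let $\Pi^*$ be uniform, and let the entries $X_{ik}\sim\mathcal N(0,s_k)$ be independent. If $\Pi^*$ is revealed, the Bayes risk per entry is $p^{-1}\sum_k(s_k^{-1}+1+g_k)^{-1}$. Letting $s_k\to\infty$ gives $\mathcal R(\hat X;R)\ge\mathsf L(R)$.

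Next let $(m_k)$ be feasible in (3.2), and choose

$$
\delta=p^{-1/4},\qquad s_k=\frac{m_k}{(1+\delta)(1-m_k)}.
$$

Realize $Y_1$ as $W_1$, where $W_t=tX+B_t$ and $B$ is a matrix Brownian motion independent of $(X,Y_2)$. Corresponding entries in column $k$ of $W_{1+\delta}$ and $\Pi^{*\top}Y_2$ have squared correlation $m_kg_ks_k/(1+g_ks_k)$. Since $s_k\le m_k/(1-m_k)$, formula (3.1) shows that corresponding rows share at most $\sum_k\psi_{g_k}(m_k)\le\log n$ nats. Data processing and Lemma 2 give

$$
I(Y_1;Y_2)\le I(W_{1+\delta};Y_2)\le3n\sqrt p. \tag{A.1}
$$

The I-MMSE identity [15] states that $I(X;W_t)=\frac12\int_0^t\operatorname{mmse}(X\mid W_u)\,du$ for square-integrable $X$. Apply it with and without conditioning on $Y_2$. Since $W_t$ and $Y_2$ are independent given $X$, subtraction gives

$$
2I(W_{1+\delta};Y_2)=\int_0^{1+\delta}\big(\operatorname{mmse}(X\mid W_u)-\operatorname{mmse}(X\mid W_u,Y_2)\big)\,du .
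$$

The integrand is nonnegative, and both of its terms are nonincreasing in $u$. Restricting the integral to $[1,1+\delta]$ yields

$$
\operatorname{mmse}(X\mid Y_1,Y_2)\ge\operatorname{mmse}(X\mid W_{1+\delta})-\frac{6n\sqrt p}\delta .
$$

The first term on the right equals $n\sum_km_k/(1+\delta)$. Therefore

$$
\frac1{np}\operatorname{mmse}(X\mid Y_1,Y_2)\ge\frac1p\sum_km_k-7p^{-1/4}. \tag{A.2}
$$

This proves part (a) when $p>\sqrt{\log n}$.

If $p\le\sqrt{\log n}$, take a multiple $p'$ of $p$ in $[\sqrt{\log n},2\sqrt{\log n}]$. Apply (A.2) in dimension $p'$ to $\operatorname{diag}(R,\dots,R)$, with all $m_k=1-n^{-2/p'}$. This choice is feasible by Lemma 1(b), and the resulting Bayes risk per entry is at least $1-o(1)$.

The blocks of $p$ columns are identically distributed instances of the $p$-dimensional model. Estimating each block from its own data cannot beat the joint Bayes estimator. So the $p$-dimensional Bayes risk per entry is also at least $1-o(1)$. Since $\mathsf M_n(R)\le1$, part (a) follows.

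### A.2 Upper bound

If $p\le\sqrt{\log n}$, use $\hat X=Y_1$. Its risk is $1$, while $\mathsf M_n(R)\ge1-n^{-2/p}=1-o(1)$. Assume from now on that $p>\sqrt{\log n}$.

Let $\delta=(p\log n/n)^{1/2}$, which tends to zero. Split $Y_1$ as in Section 5.1, with $c=1+\delta$. At the cost of a factor $1+\delta$ in the risk, and of replacing $K$ by $2K$, we may assume that we have an additional independent observation $Y^\dagger$ of $X$ with noise variance $1/\delta$.

**The estimator.** For invertible $Q$, let $\hat X_Q$ be the result of applying Theorem 2 to each row with $\epsilon=p^{-1/7}$, using $Q$ as the coefficient matrix.

Put $\eta=n^{-4}$. Let $\mathcal G$ be the set of multiples of $\eta$ within distance $n$ of zero or of some entry of $Y_1$ or $Y_2$. For each triple of $p\times p$ matrices with entries in $\mathcal G$, form

$$
Q(A_1,A_2,A_3)=\arg\min_Q\ \|A_1Q-A_2\|_F^2+\|Q-A_3\|_F^2 .
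$$

The candidates are $Y_1$ and the matrices $\hat X_Q$ for all invertible $Q$ of this form. Let $\hat X$ be the candidate nearest to $Y^\dagger$.

The logarithm of the number of candidates is at most $Cp^2\log n=C\delta^2np$. By Lemma 4, selection adds at most $C\sqrt{\delta np}$ to the root mean squared Frobenius error. It remains to bound the error of the best candidate.

**A good candidate.** Among the rows of $X$, choose a basis of the row space with maximal volume. Pad it with zero rows to a $p\times p$ matrix $X_0$. Cramer's rule gives $X=HX_0$ with all $|H_{ik}|\le1$.

Let $A_1,A_2,A_3$ be the entrywise roundings of $X_0$, $X_0R$, $R$ to $\eta\mathbb Z$, and put $Q_0=Q(A_1,A_2,A_3)$. This matrix is deterministic. The objective defining it is at most $(C\eta p)^2$ at $Q=R$, so

$$
\|A_1(Q_0-R)\|_F+\|Q_0-R\|_F\le C\eta p .
$$

It follows that $\|X_0(Q_0-R)\|_F\le C\eta p$, and hence

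$$
\|X(Q_0-R)\|_F\le C\sqrt{np}\,\eta p\le Cn^{-2}.
$$

The laws of the data under $(X,\Pi^*,R)$ and $(X,\Pi^*,Q_0)$ are thus within $Cn^{-2}$ in total variation. For large $n$, the matrix $Q_0$ satisfies Assumption 2 with $3K$ in place of $K$, and Lemma 1(d) gives $\mathsf M_n(Q_0)\le\mathsf M_n(R)+o(1)$.

Let $\mathcal E$ be the event that all noise entries have absolute value at most $n-1$. Its probability tends to one. On $\mathcal E$, for large $n$, the entries of $A_1,A_2,A_3$ lie in $\mathcal G$, so $\hat X_{Q_0}$ is a candidate. Since $Y_1$ is always a candidate, the smallest squared error is at most

$$
\min\{\|\hat X_{Q_0}-X\|_F^2,\ 2np\}+2np\,\mathbf 1_{\mathcal E^c}+(\|E_1\|_F^2-2np)_+ .
$$

The last two terms have expectation $o(np)$. The first is bounded by $2np$, so replacing the true coefficient matrix by $Q_0$ changes its expectation by $o(np)$. Under $Q_0$, Theorem 2(b) bounds that expectation by $np(\mathsf M_n(Q_0)+Cp^{-1/14})$. All bounds are uniform in $X$, $\Pi^*$ and $R$. ∎

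## B Proof of Theorem 2

We attach a number $F_\ell$ to each forecast. If it is positive, the true partner has a large gain. Otherwise $d^\ell$ is accurate. We then show that, with high probability, large gains cannot persist through all rounds unless the partner is listed.

By Lemma 1(a), $\tilde\psi_k\ge\psi_{g_k}$, because $\tilde\psi_k$ is a left Riemann sum of a decreasing function. Convexity gives $\tilde\psi_k(m_k)\le m_k\nu\le\nu$. Hence (5.1) and Lemma 1(c) imply

$$
\frac1p\sum_km_k\le\mathsf U_n(R)+C\sqrt\epsilon,\qquad\nu\ge3\epsilon. \tag{B.1}
$$

In proving (a), we may assume $\epsilon\le1/2$.

**Step 1: conditioning.** By Chebyshev's inequality, $x\in\mathcal B$ with probability at least $1-2/p$. With probability at least $1-T\theta=1-\epsilon$, no batch contains $j^*$. In Steps 1–4 we condition on this last event, on $(v_j)_{j\ne j^*}$, and on a value of $y^\circ$ for which $x\in\mathcal B$.

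Under this conditioning, $B,\zeta,J_0,\dots,J_{T-1}$ are independent. Each batch contains each $j\ne j^*$ independently with probability $\theta$. The forecast $a^\ell$ is a function of $B,J_0,\dots,J_{\ell-1}$, so **it is independent of $\zeta$**. All forecasts are adapted to

$$
\mathcal F_t=\sigma\big(\zeta,J_0,\dots,J_{T-1},(B_u)_{u\le t}\big).
$$

For any forecast $a$, expanding the square gives

$$
S(a)=S(x)-\frac\tau2\sum_t\|a_t-x\|^2+Z(a),\qquad Z(a)=\sum_t\langle a_t-x,B_{t+\tau}-B_t\rangle. \tag{B.2}
$$

Here $S(x)$ is the score of the constant forecast $x$. The terms of $Z(a)$ are martingale differences, so $\mathbb EZ(a)^2\le D^2$.

Fix $\ell$, write $e_t=a_t^\ell-x$, and define

$$
F_\ell=\frac\tau2\sum_{t,k}w_{tk}(e_{tk}^2-m_{tk}).
$$

**Step 2: the gain of the partner.** We claim that

$$
\Gamma_\ell(j^*)\ge\log n+3\epsilon p+F_\ell+\xi_\ell,\qquad\mathbb E\xi_\ell^2\le CD^2. \tag{B.3}
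$$

Projection onto $\mathcal B$ does not increase the distance to $x$. Therefore

$$
\|(a^\ell\oplus j^*)_t-x\|^2\le\|(I-\Lambda_t)e_t+\Lambda_t\zeta\|^2=\sum_k\Big((1-\lambda_{tk})^2e_{tk}^2+\frac{\lambda_{tk}^2}{g_k}\Big)+\beta_t,
$$

where

$$
\beta_t=2\langle(I-\Lambda_t)e_t,\Lambda_t\zeta\rangle+\sum_k\lambda_{tk}^2(\zeta_k^2-g_k^{-1}).
$$

Independence of $e_t$ and $\zeta$ gives $\mathbb E\beta_t^2\le4K^2D^2+2K^4p\le CD^2$. Next,

$$
e_{tk}^2-(1-\lambda_{tk})^2e_{tk}^2-\frac{\lambda_{tk}^2}{g_k}=\chi_{g_k}(m_{tk})+w_{tk}(e_{tk}^2-m_{tk}),
$$

since both sides are affine in $e_{tk}^2$, have slope $w_{tk}$, and agree at $e_{tk}^2=m_{tk}$. Multiply by $\tau/2$, sum over $t$ and $k$, and use (5.1) and (B.2). This gives (B.3) with

$$
\xi_\ell=Z(a^\ell\oplus j^*)-Z(a^\ell)-\frac\tau2\sum_t\beta_t .
$$

The moment bound follows from Minkowski's inequality.

**Step 3: the error of the denoiser.** We claim that

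$$
\|d^\ell-x\|^2\le\sum_km_k+\frac{F_\ell}\nu+\xi_\ell',\qquad\mathbb E(\xi'_\ell)^2\le CD^2/\epsilon. \tag{B.4}
$$

We have $\alpha_{tk}+(1-t)m_k=1$ and $\sum_t\omega_{tk}=1$. Jensen's inequality therefore gives

$$
\|d^\ell-x\|^2\le\sum_{t,k}\omega_{tk}\big(\alpha_{tk}e_{tk}+m_k(B_1-B_t)_k\big)^2 .
$$

Expand the square, using $\alpha_{tk}^2m_{tk}+(1-t)m_k^2=m_k$ and $\omega_{tk}\alpha_{tk}^2=\tau w_{tk}/(2\nu)$. The right side becomes $\sum_km_k+F_\ell/\nu+\xi'_\ell$, with

$$
\xi'_\ell=2\sum_{u\in\mathcal T}\langle c_u,B_{u+\tau}-B_u\rangle+\sum_km_k^2\sum_t\omega_{tk}\big((B_1-B_t)_k^2-(1-t)\big),
$$

where $c_{uk}=m_k\sum_{t\le u}\omega_{tk}\alpha_{tk}e_{tk}$.

The vector $c_u$ is $\mathcal F_u$-measurable. By Cauchy–Schwarz and $w_{tk}\le1$,

$$
\|c_u\|^2\le\sum_{t,k}\omega_{tk}\alpha_{tk}^2e_{tk}^2\le\frac{D^2}{2\nu}.
$$

So the first term of $\xi'_\ell$ has second moment at most $2D^2/\nu\le D^2/\epsilon$. The second term is a sum over $k$ of independent centred variables, each with variance at most $2$. This proves (B.4).

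**Step 4: the dichotomy.** Consider the following four events.

1. For all $\ell<T$, both $|\xi_\ell|$ and $|\xi'_\ell|$ are at most $\epsilon p$.
2. $Z(a^T)-Z(a^0)\le\epsilon p$.
3. For all $\ell<T$ and $j\in J_\ell$, we have $S(a^{\ell+1})\ge S(a^\ell\oplus j)-\log n-\epsilon p$.
4. For all $\ell<T$, either $j^*\in\mathcal I_\ell$ or $\mathcal I_\ell\cap J_\ell\ne\emptyset$.

By Chebyshev's inequality, the first two fail with total probability at most $CT/(\epsilon^4p)$. By Lemma 3, the third fails with probability at most $2Te^{-\epsilon p}$.

For the fourth, note that $\mathcal I_\ell$ is independent of $J_\ell$. If it omits $j^*$, it has exactly $q$ elements, and $J_\ell$ misses all of them with probability $(1-\theta)^q\le e^{-1/\theta}\le\theta$. So the fourth event fails with probability at most $T\theta=\epsilon$. Since $p\ge\epsilon^{-7}$, all four events hold with probability at least $1-C\epsilon$.

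Suppose that they hold, that $j^*\notin\mathcal I$, and that $F_\ell>0$ for every $\ell<T$. In each round, choose $j\in\mathcal I_\ell\cap J_\ell$. By (B.3),

$$
\Gamma_\ell(j)\ge\Gamma_\ell(j^*)\ge\log n+2\epsilon p .
$$

The third event then gives $S(a^{\ell+1})\ge S(a^\ell)+\epsilon p$. Summing over rounds,

$$
S(a^T)-S(a^0)\ge T\epsilon p\ge2p/\epsilon .
$$

On the other hand, (B.2) and the second event give

$$
S(a^T)-S(a^0)\le\tfrac12\|y^\circ-x\|^2+\epsilon p\le p/\epsilon+\epsilon p .
$$

This is a contradiction. Hence either $j^*\in\mathcal I$ or $F_\ell\le0$ for some $\ell$. In the latter case, (B.4) gives $\|d^\ell-x\|^2\le\sum_km_k+\epsilon p$. Using (B.1) and removing the conditioning proves part (a).

**Step 5: the risk.** Let $V=\|(I+G)^{-1}(W_1+Gv_{j^*})-x\|^2$. It has mean $p\,\mathsf L(R)$ and variance at most $2p$. On the event in part (a),

$$
\min_{c\in\mathcal C}\|c-x\|^2\le p\big(\mathsf M_n(R)+C\sqrt\epsilon\big)+|V-\mathbb EV| .
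$$

The complement has probability at most $C\epsilon$. There, the candidate $W_1$ has squared error at most $p+\big|\|B_1\|^2-p\big|$. Consequently

$$
\mathbb E\min_{c\in\mathcal C}\|c-x\|^2\le p\big(\mathsf M_n(R)+C\sqrt\epsilon\big).
$$

The set $\mathcal C$ is independent of $y^\dagger$. By Lemma 4, selection adds at most $C\sqrt{\epsilon^{-1}\log(2/\epsilon)}\le C\sqrt{\epsilon p}$ to the root mean squared error. This proves part (b). ∎

## C Proof of Theorem 3

We compute the Bayes risk of TLS just below the matching threshold. There the posterior mean essentially ignores $Y_2$, and the risk of TLS is determined by its residual sum of squares.

Replacing $Y_2$ by $Y_2R^\top$ does not change $\hat X_{\rm TLS}$, so take $R=I$. Write $N=np$. Fix $m\in(0,\rho)$ and put $s=m/(1-m)$. Let $\Pi^*$ be uniform, and let $X$ have independent $\mathcal N(0,s)$ entries.

This is the prior of Appendix A.1 with $m_k=(1+\delta)s/(1+(1+\delta)s)$. These values tend to $m<\rho$, so they are feasible for large $n$. By (A.1) and (A.2),

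$$
I(Y_1;Y_2)=o(N),\qquad\operatorname{mmse}(X\mid Y_1,Y_2)\ge mN-o(N).
$$

The estimator $mY_1$ has Bayes risk $mN$. Hence $\mathbb E\|\mathbb E[X\mid Y_1,Y_2]-mY_1\|_F^2=o(N)$. Since $\mathbb E\|\hat X_{\rm TLS}\|_F^2=O(N)$, it follows that

$$
\mathbb E\|\hat X_{\rm TLS}-X\|_F^2=mN+\mathbb E\|\hat X_{\rm TLS}-mY_1\|_F^2+o(N). \tag{C.1}
$$

Let $Y=[Y_2\mid\hat\Pi Y_1]$, let $\hat Y$ be its best rank-$p$ approximation, and put $\Delta=\|Y-\hat Y\|_F^2$. Orthogonality of $\hat Y$ and $Y-\hat Y$ gives

$$
\|\hat Y-mY\|_F^2=(1-m)^2\big(\|Y\|_F^2-\Delta\big)+m^2\Delta .
$$

Both the joint law of $(Y_1,Y_2)$ and the TLS procedure are symmetric in the two data sets. So the two blocks of $\hat Y-mY$ have equal expected squared norms. Using $\mathbb E\|Y\|_F^2=2N/(1-m)$ in (C.1), we obtain

$$
\frac1N\mathbb E\|\hat X_{\rm TLS}-X\|_F^2=1+\Big(m-\frac12\Big)\frac{\mathbb E\Delta}N+o(1). \tag{C.2}
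$$

It suffices to prove

$$
\frac{1-\rho}{1-m}-o(1)\le\frac{\mathbb E\Delta}N\le1. \tag{C.3}
$$

Indeed, taking $n\to\infty$ and then $m\uparrow\rho$ in (C.2) then gives the theorem.

For the upper bound in (C.3), align the data by $\Pi^*$ and replace both blocks by their average. This shows that $\Delta\le\frac12\|Y_2-\Pi^*Y_1\|_F^2$, which has mean $N$.

For the lower bound, note that $p=o(n)$. Thus $Y_1^\top Y_1$ and $Y_2^\top Y_2$ are within $o_P(n)$ of $n(1+s)I$ in operator norm. By Weyl's inequality, the $p$ smallest eigenvalues of the Gram matrix of $[Y_2\mid\Pi Y_1]$ are $n(1+s)-\sigma_k(Y_2^\top\Pi Y_1)+o_P(n)$, uniformly in $\Pi$ and $k$. Therefore

$$
\Delta=(1+s)N-\max_\Pi\|Y_2^\top\Pi Y_1\|_*+o_P(N). \tag{C.4}
$$

Fix $\gamma\in(\rho,1)$ and $\eta\in(0,1)$. Take an $\eta$-net of the orthogonal group in operator norm with at most $(3/\eta)^{p^2}$ elements. Let $\mathcal A$ be the event that

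$$
\langle\Pi Y_1,Y_2O\rangle\ge\gamma\|Y_1\|_F\|Y_2\|_F
$$

for some $\Pi\in\mathcal P_n$ and some $O$ in the net. Let $\mathbb Q$ be the product of the marginal laws of $Y_1$ and $Y_2$. The spherical cap bound and a union bound give

$$
\mathbb Q(\mathcal A)\le n!\,(3/\eta)^{p^2}(1-\gamma^2)^{(N-1)/2}\le e^{-c_0N}
$$

for some $c_0>0$ and large $n$, because $-\frac12\log(1-\gamma^2)>r$. Data processing for relative entropy gives

$$
\mathbb P(\mathcal A)\le\frac{I(Y_1;Y_2)+\log2}{c_0N}=o(1).
$$

Outside $\mathcal A$, the maximum in (C.4) is at most $\gamma\|Y_1\|_F\|Y_2\|_F/(1-\eta)$. Also $\|Y_1\|_F\|Y_2\|_F=(1+s)N+o_P(N)$. Since $\Delta\ge0$, we conclude that

$$
\liminf_{n\to\infty}\frac{\mathbb E\Delta}N\ge(1+s)\Big(1-\frac\gamma{1-\eta}\Big).
$$

Letting $\eta\downarrow0$ and $\gamma\downarrow\rho$ proves (C.3). ∎

## D Technical Lemmas

**Lemma 1.** *With $\chi_g$ and $m(t)$ as in Section 5.1, the following hold.*

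*(a) $\psi_g(m)=\frac12\int_0^1\chi_g(m(t))\,dt$. This function is convex and increasing in $m$, and increasing in $g$.*

*(b) $\dfrac{gm^2}{2(1+g)}\le\psi_g(m)\le-\dfrac12\log(1-m)$.*

*(c) Under Assumption 2, raising the budget in (3.2) by $\epsilon p$ raises the value by at most $C\sqrt\epsilon$.*

*(d) If $c\ge1$ and $\sigma_k^2(R)\le c\,\sigma_k^2(R')$ for all $k$, then $\mathsf M_n(R')\le c\,\mathsf M_n(R)$.*

*Proof.* (a) With $s=m/(1-m)$, we have $m(t)=(s^{-1}+t)^{-1}$ and

$$
\chi_g(m(t))=\frac1{s^{-1}+t}-\frac1{s^{-1}+t+g}.
$$

Integration gives (3.1). The maps $m\mapsto m(t)$ and $\chi_g$ are convex and increasing, and $\chi_g$ increases with $g$.

(b) The lower bound follows from (a) and $m(t)\ge m$. The upper bound follows from (3.1).

(c) Let $u(b)$ be the value of (3.2) with budget $pb$. By (a), $u$ is concave with $u(0)=0$, so it is subadditive. By (b) and Cauchy–Schwarz, $u(\epsilon)\le C\sqrt\epsilon$.

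(d) If $g\le cg'$, then $(1+g')^{-1}\le c(1+g)^{-1}$ and $\chi_g\le c\chi_{g'}$. By convexity, $\psi_g(m/c)\le\psi_g(m)/c\le\psi_{g'}(m)$. Dividing a feasible point for $R'$ by $c$ therefore gives a feasible point for $R$. ∎

**Lemma 2.** *Let $(u_i,v_i)_{i\le n}$ be i.i.d. nondegenerate jointly Gaussian pairs in $\mathbb R^p\times\mathbb R^p$ with $I(u_1;v_1)\le\log n$. Let $U,V$ have these rows, and let $\Pi$ be an independent uniform permutation matrix. Then $I(U;\Pi V)\le n(2+\sqrt p)$.*

*Proof.* Let $f$ be the density of $(u_1,v_1)$ with respect to the product of its marginals. The corresponding density of $(U,\Pi V)$, evaluated at the data, is

$$
\frac1{n!}\sum_\pi\prod_if(u_i,v_{\pi(i)})\le e^n\prod_i\Big(\frac1n\sum_jf(u_i,v_j)\Big).
$$

Given $(u_i,v_i)$, each $f(u_i,v_j)$ with $j\ne i$ has mean one. Put $\iota=\log f(u_1,v_1)$. Jensen's inequality gives

$$
\frac1nI(U;\Pi V)\le1+\mathbb E\log(1+e^\iota/n)\le1+\log2+\mathbb E(\iota-\log n)_+ .
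$$

Let $\varrho_1,\dots,\varrho_p$ be the canonical correlations. Then $\iota$ has the law of $I(u_1;v_1)+\frac12\sum_k\varrho_k\big(z_k^2-(z_k')^2\big)$, with independent standard Gaussian $z_k,z_k'$. Its mean is at most $\log n$ and its variance is at most $p$. So the last expectation is at most $\sqrt p$. ∎

**Lemma 3.** *In the setting of Step 1 of Appendix B, let $J\subset\{1,\dots,n\}$ be nonempty and $\mathcal F_0$-measurable. Given forecasts $(b^j)_{j\in J}$, put $\bar b_t=\sum_j\pi_{tj}b_t^j$ with probability weights $\pi_{tj}\propto e^{S_t(b^j)}$. For $h>0$, with probability at least $1-2e^{-h}$,*

$$
S(\bar b)\ge\max_{j\in J}S(b^j)-\log n-h .
$$

*Proof.* Let $V_t=|J|^{-1}\sum_je^{S_t(b^j)-S_t(\bar b)}$, so that $V_0=1$. Writing $f_j=b_t^j-\bar b_t$, we have

$$
\frac{V_{t+\tau}}{V_t}=\sum_j\pi_{tj}\exp\Big(\langle f_j,B_{t+\tau}-B_t\rangle-\frac\tau2\|f_j\|^2+\tau\langle f_j,x-\bar b_t\rangle\Big).
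$$

Its expectation given $\mathcal F_t$ is $\sum_j\pi_{tj}\exp(\tau\langle f_j,x-\bar b_t\rangle)$. Under the weights $\pi_{tj}$, the exponent has mean zero and lies in an interval of length $\tau D^2$. Hoeffding's lemma bounds the sum by $\exp(\tau^2D^4/8)$. Hence $\mathbb EV_1\le\exp(\tau D^4/8)\le2$, and Markov's inequality completes the proof. ∎

**Lemma 4.** *Let $\mathcal C$ be a nonempty random set of at most $H$ points in a Euclidean space. Let $y^\dagger=x+\sigma z$, with $z$ standard Gaussian and independent of $\mathcal C$. The point $\hat c\in\mathcal C$ nearest to $y^\dagger$ satisfies*

$$
\big(\mathbb E\|\hat c-x\|^2\big)^{1/2}\le\Big(\mathbb E\min_{c\in\mathcal C}\|c-x\|^2\Big)^{1/2}+C\sigma\sqrt{\log(2H)} .
$$

*Proof.* Let $c^*\in\mathcal C$ be nearest to $x$. Put

$$
Z=\max_{c\in\mathcal C\setminus\{c^*\}}\frac{|\langle z,c-c^*\rangle|}{\|c-c^*\|},
$$

with $Z=0$ if the set is empty. Given $\mathcal C$, this is a maximum of at most $H$ absolute standard Gaussian variables, so $\mathbb EZ^2\le C\log(2H)$. The definition of $\hat c$ gives

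$$
\|\hat c-x\|^2-\|c^*-x\|^2\le2\sigma\langle z,\hat c-c^*\rangle\le2\sigma Z\big(\|\hat c-x\|+\|c^*-x\|\big).
$$

Thus $\|\hat c-x\|\le\|c^*-x\|+2\sigma Z$, and Minkowski's inequality gives the claim. ∎
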